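# PRECOMPUTED DIRECTIONS FOR THE PARAMETRIC METHOD: BOUNDS FOR DEFINITE QUADRATIC PROGRAMS OVER THE ORTHANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parametric method of Grigoriadis and Ritter moves the linear part of the objective function along a direction read off from its signs. This paper asks how much is gained if a list of $L\le n$ directions is computed from the matrix, at any cost, and the best member is selected for each problem. We treat positive definite programs in $n$ variables whose only constraints are non-negativity restrictions.

We construct matrices, with condition number below a large absolute constant, such that for every list there is a problem on which all of its members need $2^{\Omega(\sqrt{n/L})}$ pivots. Conversely, for every matrix with polynomially bounded condition number, one random direction gives, with high probability, $2^{O(\sqrt n)}$ breakpoints for all linear terms simultaneously. The best of $L$ random directions gives $2^{O(\sqrt{(n/L)\log n}+\log^2n)}$. For this class of matrices, the length of list needed to guarantee a polynomial bound lies between the orders $n/\log^2n$ and $n/\log n$.

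## 1. INTRODUCTION

We consider the following quadratic program (QP):

Maximize

$$c'x-\tfrac12x'Cx \tag{1.1.1}$$

subject to

$$x\ge0, \tag{1.1.2}$$

where $C$ is a symmetric positive definite $(n,n)$-matrix. In regression and in optimal control, such a problem is often solved for one matrix $C$ and many vectors $c$. It then pays to spend effort on $C$ in advance.

A parametric method replaces $c$ by $c+\theta d$, starts from a value of $\theta$ for which $x=0$ is optimal, and follows the solution down to $\theta=0$. For (1.1) this is Lemke's algorithm [7] with covering vector $-d$. Murty [11] and Fathi [5] gave examples on which a prescribed direction needs exponentially many pivots, and Mairal and Yu [9] did the same for the Lasso. Black and Xue [3] constructed linear programs whose parametric path is exponentially long for every auxiliary objective. None of these results asserts a bound on conditioning.

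A well chosen direction can help greatly. Pang and Chandrasekaran [12] exhibited matrices for which one vector $d$, computed from the matrix, solves the problem for every $c$ in at most $n$ pivots. The matrices with such a vector form a special class [10], and extensions are given in [1]. Polynomial bounds are also known for random paths on polyhedra with wide normal cones [4] and for the Lasso with a randomly perturbed matrix [8]. There the problem to be solved is fixed before the random choice is made, so these results do not supply a direction that is good for all $c$.

In [6], Grigoriadis and Ritter develop the parametric method for semi-definite $C$ and additional constraints $Ax\le b$. Their rule (3.1.1) takes $d_i=-1$ if $c_i\ge0$ and $d_i=0$ otherwise. It uses the signs of $c$ and ignores the matrix. We ask how far the method can be improved by changing this rule. We allow complete knowledge of $C$, a list of $L$ directions, and a free choice from the list once $c$ is known.

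Let $\kappa$ bound the condition number of $C$, and let $\kappa_0$ be a large absolute constant. For (1.1) we obtain the following worst-case results.

- With the best single direction, the number of breakpoints is $2^{\Theta(\sqrt n)}$ whenever $\kappa_0\le\kappa\le2^{\sqrt n/\log n}$.
- With $L\le n$ directions and $\kappa_0\le\kappa\le n^{O(1)}$, the exponent is $\sqrt{n/L}$ up to logarithmic factors. A polynomial bound requires a nearly linear number of directions, and that many suffice.
- If exponential condition numbers are allowed, the best single direction can need $2^{\lfloor n/4\rfloor}-1$ pivots.

The lower bounds apply to the general method of [6], since (1.1) is a special case of its problem. The upper bounds are proved only for (1.1) and for the dual form in section 5.

Section 2 defines the quantity to be estimated. Section 3 constructs the difficult matrices. Section 4 describes lists that nearly attain the lower bound, and section 5 transfers the results to a moving right hand side. The final section contains the proofs.

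## 2. THE PROBLEM

Throughout, $e$ is a vector of ones and $e_i$ is a unit vector. Norms are Euclidean or spectral, and logarithms are binary. Absolute values, inequalities and the positive part $z^+$ are taken componentwise.

The Kuhn-Tucker conditions for the parametric problem are

$$Cx-v=c+\theta d,\qquad x\ge0,\quad v\ge0,\quad v'x=0. \tag{2.1}$$

They have a unique solution. With $z=x-v$, so that $x=z^+$, they take the normal map form [13]

$$z+(C-I)z^+=q,\qquad q=c+\theta d. \tag{2.2}$$

We denote the solution by $z(q)$, or by $z(\theta)$ when $c$ and $d$ are understood.

A *breakpoint* is a value of $\theta$ at which the piecewise linear function $x(\theta)$ is not differentiable. Let $N(C,d,c)$ be the number of positive breakpoints. For $d<0$ and almost all $c$, this is exactly the number of pivots made by the method (Lemma 1).

For $1\le L\le n$ define

$$V(n,\kappa,L)=\max_C\ \min_{d^1,\dots,d^L<0}\ \max_c\ \min_{1\le l\le L}N(C,d^l,c), \tag{2.3}$$

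where $C$ ranges over the symmetric positive definite matrices of order $n$ with condition number at most $\kappa$.

Put $\kappa_0=10^{23}$. No attempt is made to optimize constants. We shall prove

$$V\ge2^k-1,\qquad k=\left\lfloor\sqrt{n/(804L)}\right\rfloor,\qquad\text{if }\kappa\ge\kappa_0, \tag{2.4.1}$$

$$V\ge2^k-1,\qquad k=\left\lfloor\min\{n/(4L),\ (\log\kappa)/66\}\right\rfloor. \tag{2.4.2}$$

With $\ell=\log(2n\kappa)$ and absolute implied constants, we shall also prove

$$\log V=O\left(\sqrt{n\min\{1,\ell/L\}}+\ell\log(2n/L)\right), \tag{2.4.3}$$

$$\log V=O(n/L+\ell). \tag{2.4.4}$$

**Remark 2.1**

All vectors $c$ in the lower bounds are positive. For such $c$, a start at $x=0$ forces $d<0$. Nothing is therefore gained by allowing zeros in $d$, or by keeping a separate list for every sign pattern of $c$. In particular, the case $L=1$ covers every deterministic rule that uses only $C$ and the signs of $c$.

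## 3. THE CONSTRUCTION

Let $\mu(C,d)$ be the largest number of open orthants met by $z(\theta)$, $-\infty<\theta<\infty$, for any choice of $c$. It is unchanged when $d$ is multiplied by a non-zero number.

Partition the indices into a *kept* set $K$, a *freed* set $F$ and a *deleted* set $O$. The pair

$$M=C_{KK}-C_{KF}C_{FF}^{-1}C_{FK},\qquad h=d_K-C_{KF}C_{FF}^{-1}d_F \tag{3.1}$$

will be called a *minor* of $(C,d)$. It arises from setting $x_O=0$ and maximizing over unrestricted $x_F$. A suitable $c$ imposes any minor on a part of the path, so that $\mu(C,d)\ge\mu(M,h)$ (Lemma 2).

We need one matrix which has a difficult minor for every negative direction. It is built from three parts.

**The core.** For $1\le i,j\le k$ let

$$G_{jj}=1,\qquad G_{ij}=2\cdot65^{-|i-j|}\quad(i\ne j),\qquad g_j=65^j. \tag{3.2}$$

The row sums of $G-I$ are at most $1/16$. For the direction $g$, and for directions exponentially close to it, a path can visit all $2^k$ orthants (Lemma 3).

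**The corrector.** We attach to each core variable $O(k)$ pairs of variables. One member of each pair will be freed and the other deleted. The choices adjust the direction digit by digit, while the resulting matrix is always $G$.

Let $H=100k$, $\lambda=7/8$ and $w_t=\lambda^t/256$. Use the $r=k(2H+1)$ indices

$$(j,0),\quad(j,t,+),\quad(j,t,-);\qquad 1\le j\le k,\quad1\le t\le H.$$

We call $j$ the *group* of an index and its second entry the *level*. Define a symmetric matrix $M$ as follows:

- Its block on the indices $(j,0)$ is $G+\left(\sum_{t=1}^Hw_t^2\right)I$.
- Its block on the remaining indices is $I$.
- The entry joining $(j,0)$ to $(j,t,\pm)$ is $-w_t$.
- All other entries vanish.

Since $\sum_t w_t\le7/256$, the row sums of $|M-I|$ are at most $1/8$.

For an $r$-vector $D$, put $\beta=(I+|M-I|)D$ and $\bar\beta=e'\beta/r$. Let

$$\varphi_{jt}=\bar\beta+\sum_i\lambda^{t-\mathrm{level}(i)}\beta_i, \tag{3.3.1}$$

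where the sum runs over the indices of group $j$ with level at most $t$. Define a matrix $Y$ by

$$(YD)_{(j,0)}=0,\qquad(YD)_{(j,t,\pm)}=\pm\varphi_{jt}/80. \tag{3.3.2}$$

The matrix taking $\beta$ to $80YD$ has absolute row and column sums at most $17$. Hence $\|Y\|\le17\cdot(9/8)/80<1/4$.

For positive $D$, the smoothing in (3.3.1) ensures that no digit is much smaller than its predecessor, however uneven $D$ may be.

**The amplifier.** The last part turns an arbitrary direction into one close to $YD$ for some $D>0$. Each variable is duplicated. The copy with the smaller direction component in absolute value is kept, and the larger component is amplified to form $D$.

Let $M$ be any symmetric $(r,r)$-matrix and $Y$ any $(r,r)$-matrix, and suppose that

$$\|M-I\|\le1/8,\qquad\|Y\|\le1/4,\qquad\Lambda\ge1. \tag{3.4}$$

Define $X$ and $U$ by

$$I+X=(2I-M)^{-1},\qquad U'=(I+X)Y.$$

For $r$-vectors $x^1,x^2,y^1,y^2$, put $\xi^1=x^1-\Lambda y^1$, $\xi^2=x^2-\Lambda y^2$ and $\xi=\xi^1+\xi^2$. Let $C(M,Y,\Lambda)$ be the matrix, of order $4r$, of the quadratic form

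$$\|\xi^1\|^2+\|\xi^2\|^2+\xi'(X-U'U)\xi+\|y^1-U\xi\|^2+\|y^2-U\xi\|^2 \tag{3.5}$$

in the variables $x^1,x^2,y^1,y^2$.

The whole construction may be summarized as follows.

*Step 1.* Form $G$ and $g$ by (3.2).

*Step 2.* For (2.4.1), take $M$ and $Y$ from the corrector and $\Lambda=80000$. For (2.4.2), take $M=G$, $Y=ge'/(4\sqrt k\,\|g\|)$ and $\Lambda=2^{14k}$.

*Step 3.* Form the block diagonal matrix with $L$ copies of $C(M,Y,\Lambda)$. Bring its order up to $n$ with diagonal entries equal to an eigenvalue of that block.

## 4. COMPUTATIONAL ASPECTS

A list that nearly attains the lower bound requires no computation with $C$. Draw $d^1,\dots,d^L$ independently and uniformly from $[-2,-1]^n$, and put

$$P=\lceil8n^2\kappa\rceil,\qquad s=\lceil24n/L\rceil,\qquad B=\min\{4n,\ s(2+\log P)\}. \tag{4.1}$$

Fix $C$ with condition number at most $\kappa$. With probability at least $1-2^{-n}$, the list has the following property (Theorem 2). For every $c$, more than half of its members satisfy

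$$N(C,d^l,c)<\min\left\{P^{13+32\log s}\,2^{19\sqrt B},\ \ P^5\,2^s\right\}. \tag{4.2}$$

The best member need not be identified in advance. One may perform one pivot on each of the $L$ paths in turn and stop when one of them reaches $\theta=0$. This multiplies the work by at most $L$.

Since (4.2) holds for all $c$ at once, $c$ may depend on the list and on the course of earlier runs. The bound also covers the pivots on degenerate problems, provided ties are resolved by a sufficiently small generic perturbation of $c$.

## 5. VARIATION OF THE RIGHT HAND SIDE

Consider maximizing (1.1.1) over unrestricted $x$ subject to $Ax\le b+\theta f$, where $A$ has $m$ linearly independent rows and $f>0$. For large $\theta$ the free maximum is feasible. This is the starting point of Ritter's earlier method, as described in [6].

Eliminating $x$ from the Kuhn-Tucker conditions gives

$$AC^{-1}A'u-y=(AC^{-1}c-b)-\theta f,\qquad u,y\ge0,\quad u'y=0. \tag{5.1}$$

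This is (2.1), of order $m$, with matrix $AC^{-1}A'$ and direction $-f$. Every symmetric positive definite matrix and every constant term can occur, even with $C=I$ and $A$ square.

The bounds (2.4) therefore hold for the breakpoints of $u(\theta)$ under lists of vectors $f$. Here $m$ replaces $n$, and $\kappa$ bounds the condition number of $AC^{-1}A'$.

## 6. THEORETICAL JUSTIFICATION OF THE BOUNDS

We begin with some standard properties of (2.2).

**Lemma 1**

A) If $\|C-I\|\le\rho<1$, then

$$(1-\rho)\|z(q)-z(\tilde q)\|\le\|q-\tilde q\|\le2\|z(q)-z(\tilde q)\|.$$

B) If at most $\nu$ components of $z(\theta)$ have a zero in an open interval, then $x(\theta)$ has at most $2^\nu$ linear pieces there. If $z(\theta)$ meets $T$ open orthants for $\theta>0$, then $N(C,d,c)\ge T-1$.

C) For $d<0$ and all $c$ outside a finite union of hyperplanes, the method meets no ties and makes exactly $N(C,d,c)$ pivots.

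*Proof:* Part A follows from (2.2) and $\|z^+-\tilde z^+\|\le\|z-\tilde z\|$.

On a closed orthant, (2.2) is a linear system whose determinant is a principal minor of $C$, and hence positive. The values of $\theta$ belonging to that orthant therefore form an interval on which $z$ and $x$ are affine. This gives the first assertion of B. The second holds because a non-negative affine vector function has constant support on an open interval.

The solution of each such system has the form $a+\theta p$, where $a$ is a non-singular linear function of $c$ and $p$ does not depend on $c$. Outside finitely many hyperplanes, no component vanishes identically and no two vanish at the same $\theta$.

For such $c$, a vanishing component of $z(\theta)$ must change sign. Otherwise the same orthant, and so the same affine function, would apply on both sides. Thus the zeros are exactly the breakpoints, and each is passed by exchanging one variable with its complement. This proves C. ∎

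**Lemma 2**

If $(M,h)$ is a minor of $(C,d)$, then $\mu(C,d)\ge\mu(M,h)$.

*Proof:* Choose a linear term $c^0$ and finitely many values of $\theta$ which exhibit $\mu(M,h)$ orthants. Let $x_K,v_K$ be the corresponding solutions. Put

$$c_K=c^0+\tau C_{KF}e,\qquad c_F=\tau C_{FF}e,$$

$$x_F=\tau e+C_{FF}^{-1}(\theta d_F-C_{FK}x_K),\qquad v_F=0,\qquad x_O=0.$$

Substitution verifies the rows $K$ and $F$ of (2.1). For large $\tau$, we have $x_F>0$ at all the chosen values of $\theta$. The remaining rows define $v_O$, which is positive there if $c_O$ is sufficiently negative. The resulting points lie in different open orthants. ∎

The next proof adds a variable which makes the old path run backwards. This device is familiar from [11] and [9]. What we need in addition is that the matrix stays near $I$ and the tolerance is only singly exponential.

**Lemma 3**

If $\|h-g\|\le\frac12\,5^{-k}$, then $\mu(G,h)=2^k$.

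*Proof:* First let $h=g$. We show by induction that there are a vector $c$ and $2^k$ values $\theta\in[0,5^k]$, one for each open orthant, at which

$$|z_j|\ge1,\qquad x_j\le5^kg_j\qquad(j=1,\dots,k). \tag{6.1}$$

For $k=0$ take the single value $\theta=0$.

To pass to $k+1$, put $T=5^k$ and $\varepsilon=2/g_{k+1}$. The new matrix is

$$\begin{pmatrix}G&\varepsilon g\\ \varepsilon g'&1\end{pmatrix}.$$

Set $c_{k+1}=-2Tg_{k+1}$. For each old value $\theta$, with solution $(x,v)$, let

$$\psi=g_{k+1}(2T-\theta)+\varepsilon g'x\ge1.$$

Then $\varepsilon g'x-\psi=c_{k+1}+\theta g_{k+1}$. Hence the vectors $(x,0)$ and $(v,\psi)$ solve the new problem at $\theta$. Since $\varepsilon g_{k+1}=2$, the vectors $(x,\psi)$ and $(v,0)$ solve it at

$$\tilde\theta=\theta+\varepsilon\psi=4T-\theta+\varepsilon^2g'x.$$

By (6.1), $\varepsilon^2g'x\le4T\sum_{i\ge1}65^{-2i}\le T$. Thus $0\le\tilde\theta\le5T$ and $\psi=(\tilde\theta-\theta)g_{k+1}/2\le5Tg_{k+1}$. This completes the induction.

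Replacing the direction $g$ by $h$ changes the right side of (2.2) by at most $1/2$ at each of these values of $\theta$. By Lemma 1A, $z$ changes by at most $8/15$, so its signs are preserved. ∎

**Lemma 4**

Assume (3.4), and let $C=C(M,Y,\Lambda)$.

A) $C$ is positive definite, with condition number at most $3(4\Lambda)^4$.

B) For every $d<0$ there are vectors $D>0$ and $h$ such that $(M,h)$ is a minor of $(C,-d)$ and

$$|h-YD|\le(I+|M-I|)D/\Lambda. \tag{6.2}$$

*Proof:*

A) We have $\|X\|\le1/7$ and $\|U\|\le2/7$, so that $\|X-U'U\|<1/4$. Also $\|\xi\|^2\le2(\|\xi^1\|^2+\|\xi^2\|^2)$. Hence (3.5) lies between $1/2$ and $3/2$ times the squared norm of

$$(\xi^1,\ \xi^2,\ y^1-U\xi,\ y^2-U\xi).$$

This vector is obtained from $(x^1,x^2,y^1,y^2)$ by two shears. The first and its inverse have norm at most $1+\Lambda\le2\Lambda$. The second and its inverse have norm at most $1+2\|U\|\le2$. The assertion follows.

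B) Let $a^1,a^2$ be the parts of $-d$ belonging to $x^1,x^2$, and let $b^1,b^2$ be those belonging to $y^1,y^2$. For any single $i$, the form (3.5) is unchanged when $(x_i^1,y_i^1)$ and $(x_i^2,y_i^2)$ are interchanged. We may therefore assume $0<a^1\le a^2$.

Keep $x^1$, delete $y^1$, and free $x^2$ and $y^2$. Put $D=\Lambda a^2+b^2$. With $y^1=0$ we have $\xi^1=x^1$, and we may use $\xi^2$ and $\zeta=y^2-U\xi$ as the unrestricted variables. The quadratic form becomes

$$\|x^1\|^2+\|\xi^2\|^2+\xi'X\xi+\|\zeta\|^2,$$

and the linear form given by $-d$ becomes

$$(a^1+U'D)'x^1+(a^2+U'D)'\xi^2+D'\zeta.$$

The variable $\zeta$ separates from the others. Since $X(I+X)^{-1}=M-I$, eliminating $\xi^2$ gives the matrix

$$I+X-(M-I)X=I+(2I-M)X=M$$

and the direction

$$h=a^1+U'D-(M-I)(a^2+U'D)=YD+a^1-(M-I)a^2.$$

Now (6.2) follows from $0<a^1\le a^2\le D/\Lambda$. ∎

**Theorem 1**

Let $k,L\ge1$, and suppose that either

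A) $n\ge804Lk^2$ and $\kappa\ge\kappa_0$, or

B) $n\ge4Lk$ and $\kappa\ge2^{66k}$.

Then the corresponding matrix $C$ of section 3 has condition number at most $\kappa$. For any $d^1,\dots,d^L<0$ there is a non-empty open set of positive vectors $c$ with

$$N(C,d^l,c)\ge2^k-1\qquad\text{for all }l.$$

*Proof:* The orders fit because $r\le201k^2$ in case A and $r=k$ in case B. The condition numbers are bounded by Lemma 4A.

We first show that a single block $C_0=C(M,Y,\Lambda)$ satisfies

$$\mu(C_0,d)\ge2^k\qquad\text{for every }d<0. \tag{6.3}$$

Take $D$ and $h$ from Lemma 4. By Lemma 2 it suffices to prove $\mu(M,h)\ge2^k$.

*Case A.* Put $\tilde h=80h$, and use the notation of (3.3). By (6.2),

$$|\tilde h-80YD|\le\beta/1000.$$

From (3.3.1) we have

$$\varphi_{j,t+1}\ge\lambda\varphi_{jt},\qquad\varphi_{jt}\ge\beta_{(j,t,\pm)},\qquad\varphi_{j1}\ge\lambda\beta_{(j,0)},\qquad\bar\beta\le\varphi_{jt}\le2r\bar\beta. \tag{6.4}$$

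Choose signs $\sigma_{jt}$. Keep the indices $(j,0)$, free the indices $(j,t,\sigma_{jt})$, and delete the others. Whatever the signs, the resulting minor of $(M,\tilde h)$ has matrix $G$. Its direction is

$$h_j^*=\tilde h_{(j,0)}+\sum_{t=1}^Hw_t\tilde h_{(j,t,\sigma_{jt})}. \tag{6.5}$$

We choose the signs so that $h^*$ is close to $\gamma g$, where $\gamma=w_1\bar\beta\,65^{-k}>0$.

Fix $j$ and put $a_t=w_t\varphi_{jt}$. By (6.4), $a_{t+1}\ge\lambda^2a_t\ge\frac34a_t$. The $t$-th term of the sum in (6.5) differs from $\sigma_{jt}a_t$ by at most $a_t/1000$. The initial error $R_0=\tilde h_{(j,0)}-\gamma g_j$ satisfies

$$|R_0|\le\frac{256}{1000\lambda^2}\,a_1+a_1\le\tfrac32a_1.$$

Let $R_t$ be the error after $t$ terms have been added, and take $\sigma_{jt}$ opposite to the sign of $R_{t-1}$, either sign being allowed if $R_{t-1}=0$. If $|R_{t-1}|\le\frac32a_t$, then $|R_t|\le\frac98a_t$. For $t<H$ this is at most $\frac32a_{t+1}$. By induction and (6.4),

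$$|R_H|\le\tfrac98\,w_H\cdot2r\bar\beta\le3r\gamma\,(65\lambda^{100})^k.$$

Since $325\lambda^{100}<1/1900$, we obtain

$$\|h^*/\gamma-g\|\le603\,k^{5/2}\,1900^{-k}\,5^{-k}\le\tfrac12\,5^{-k}.$$

Lemmas 2 and 3 now give $\mu(M,h)\ge2^k$.

*Case B.* Here $M=G$ and $YD=\gamma g$, with $\gamma=e'D/(4\sqrt k\,\|g\|)$. By (6.2), $\|h-\gamma g\|\le2e'D/\Lambda$. Since $\|g\|\le2\cdot65^k$,

$$\|h/\gamma-g\|\le16\sqrt k\;65^k\,2^{-14k}\le\tfrac12\,5^{-k}.$$

Lemma 3 applies, and (6.3) is proved in both cases.

Now let the list be given. On the $l$-th block, choose $c$ by (6.3) for the corresponding part of $d^l$. Subtract a large multiple of that part of $d^l$ from it. This makes $c$ positive on the block and shifts all $2^k$ parameter values into $\theta>0$. Give $c$ any positive values outside the blocks.

The problem separates by blocks, so Lemma 1B gives $N(C,d^l,c)\ge2^k-1$ for every $l$. Only finitely many strict inequalities have been used, and they persist in a neighborhood of $c$. ∎

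**Remark 6.1**

By Lemma 1C, almost every $c$ in this open set produces no ties on any of the $L$ paths. The lower bound therefore does not depend on the treatment of degeneracy.

We turn to the upper bound, with $P,s,B$ as in (4.1). Multiplying $C$ by a positive number does not move the breakpoints. We may therefore assume

$$C=I+E,\qquad\|E\|\le\rho=\frac{\kappa-1}{\kappa+1},\qquad\frac1{1-\rho}\le\kappa.$$

As in [8], we use the fact that components which change sign in a short interval are all small there. For a fixed $c$ this is an unlikely event, but here $c$ can be chosen to produce it. We therefore compare two short intervals. Subtraction removes $c$ and leaves a condition on $d$ alone.

Define

$$Z(a,d)=z(a+Ea^++d).$$

Since $z(q)$ is positively homogeneous,

$$z(q+\tau d)=\tau Z\big(z(q)/\tau,\,d\big)\qquad(\tau>0). \tag{6.6}$$

Let $[a]$ denote $a$ with every component truncated to $[-P,P]$. For $\alpha\ne\theta$ define the *chord*

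$$p(\alpha,\theta)=\frac{z(\theta)-z(\alpha)}{\theta-\alpha}.$$

**Lemma 5**

Let $\|d\|\le2\sqrt n$.

A) $\|Z(a,d)-Z(\tilde a,\tilde d)\|\le2\kappa\|a-\tilde a\|+\kappa\|d-\tilde d\|$. Moreover, $Z(a,d)-a$ and all chords have norm at most $P/4$.

B) $Z([a],d)-[a]=Z(a,d)-a$, and the vectors $Z([a],d)$ and $Z(a,d)$ have the same signs.

C) For fixed $\alpha$, the curve $\theta\mapsto p(\alpha,\theta)$ has length at most $P^2$ on each side of $\alpha$.

*Proof:* Part A follows from Lemma 1A, since $Z(a,0)=a$ and $2\kappa\sqrt n\le P/4$.

The vector $p=Z(a,d)-a$ is the unique solution of

$$p+E\big((a+p)^+-a^+\big)=d.$$

If $|a_i|\ge P$, then $(a_i+p_i)^+-a_i^+$ equals $p_i$ or $0$ according to the sign of $a_i$. Truncation therefore leaves the equation satisfied and preserves the sign of $a_i+p_i$. This proves B.

By (6.6) and B, $p(\alpha,\alpha+\tau)=Z(a,d)-a$ with $a=[z(\alpha)/\tau]$. Each component of $a$ is monotone in $\tau$ and varies by at most $P$. By A, the length of the curve is at most $3\kappa nP\le P^2$. For the other side of $\alpha$, replace $d$ by $-d$. ∎

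For given $c$, the *label* of $\theta>0$ is the vector $[z(c)/\theta]$ with every component rounded towards zero to a multiple of $P^{-3}$. It does not depend on $d$. Its components are monotone in $\theta$. Hence the positive axis splits into at most $nP^4+1\le P^5$ intervals of constant label, which we call *epochs*.

In an epoch with label $a$, (6.6) and Lemma 5 show that

$$|Z_i(a,d)|>P^{-2}\quad\Longrightarrow\quad z_i(\theta)\text{ has the sign of }Z_i(a,d)\text{ throughout the epoch}, \tag{6.7}$$

because rounding changes $Z$ by at most $2\kappa\sqrt n\,P^{-3}<P^{-2}$.

A *pattern* is a partition $\pi=(S,O,K,F)$ of the indices with $K\ne\emptyset$ and $|K|\ge2|F|$. Let $W_\pi$ be the subspace spanned by the vectors $Ce_i$ for $i\in S\cup F$ and $e_i$ for $i\in O\cup F$. Its codimension is at least $|K|-|F|\ge|K|/2$. We say that $d$ is *close* to $\pi$ if

$$\operatorname{dist}(d,W_\pi)\le P^{-4}\,2^{-2B/|K|}. \tag{6.8}$$

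The pattern is *compatible* with $(a,d)$ if $S$ contains every $i$ with $Z_i(a,d)>P^{-2}$ and $O$ contains every $i$ with $Z_i(a,d)<-P^{-2}$.

Finally, the pair $(a,d)$ is *good* if

(i) fewer than $s$ indices satisfy $|Z_i(a,d)|\le2P^{-2}$, and

(ii) $d$ is close to no pattern compatible with $(a,d)$.

**Lemma 6**

Fix $a$, and let $d$ be uniform in $[-2,-1]^n$.

A) Condition (i) fails with probability at most $P^{-s}$.

B) The probability that (i) holds and (ii) fails is at most $4^s2^{-B}$.

C) The probability that $d$ is close to any pattern at all is at most $4^n2^{-B}$.

*Proof:*

A) There is nothing to prove if $s>n$. Otherwise fix a set $K$ of $s$ indices and the components of $d$ outside $K$. Suppose that two completions $d,\tilde d$ both give $|Z_i|\le2P^{-2}$ on $K$. Let $\Delta=Z(a,d)-Z(a,\tilde d)$.

The rows of (2.2) outside $K$ show that the part of $\Delta$ outside $K$ has norm at most $\rho\|\Delta\|$. Hence $\|\Delta\|\le\kappa\|\Delta_K\|$, and

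$$\|d-\tilde d\|\le2\|\Delta\|\le8\kappa\sqrt n\,P^{-2}\le1/(nP).$$

Such completions therefore have probability at most $(nP)^{-s}$. There are at most $n^s$ sets $K$.

B) and C) We first show that, if $d$ is uniform in an axis-parallel cube of side at least $P^{-3}$, it is close to a fixed pattern with probability at most $2^{-B}$.

Write $W_\pi$ as the null space of a $(t,n)$-matrix of rank $t\ge|K|/2$. Multiply this matrix by the inverse of a $(t,t)$-submatrix of largest absolute determinant. By Cramer's rule, the result contains an identity matrix and has all entries in $[-1,1]$.

Fix the components of $d$ outside the identity columns. Then (6.8) confines each of the other $t$ components to an interval of length

$$2\sqrt n\,P^{-4}2^{-2B/|K|}\le P^{-3}2^{-2B/|K|}.$$

The probability is thus at most $2^{-2Bt/|K|}\le2^{-B}$. Since there are at most $4^n$ patterns, C follows.

For B, divide $[-2,-1]^n$ into cubes of side $P^{-3}$. On each cube, $Z(a,\cdot)$ varies by at most $P^{-2}$. Suppose that a cube contains a point satisfying (i). Then, with fewer than $s$ exceptions, each $Z_i$ has constant sign and absolute value greater than $P^{-2}$ on the whole cube. At most $4^s$ patterns are therefore compatible with any of its points. Conditioning on the cube proves B. ∎

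For an interval $J$, let $R(J)$ be the set of indices $i$ for which $z_i(\theta)$ has a zero in $J$.

**Lemma 7**

Let $d\in[-2,-1]^n$. Let $J$ be an open interval in an epoch whose label forms a good pair with $d$. Suppose that $|R(J)|\le\nu$, where $\nu>0$ is real.

Then $J$ can be cut into at most $P^8\,2^{3B/\nu}$ open intervals $J'$ with $|R(J')|\le5\nu/6$.

*Proof:* Put $\delta=P^{-5}2^{-3B/\nu}$. We claim that, for $K\subseteq R(J)$ with $|K|>2\nu/3$,

$$\max_{i\in K}|p_i(\alpha,\theta)|>\delta\qquad\text{for all }\alpha\ne\theta\text{ in }J. \tag{6.9}$$

Let $F=R(J)\setminus K$. Let $S$ and $O$ consist of the indices for which $z_i$ is positive, respectively negative, throughout $J$. These sets form a pattern $\pi$, which is compatible by (6.7).

Write $p=p(\alpha,\theta)$ and $y=(x(\theta)-x(\alpha))/(\theta-\alpha)$. Subtracting the two instances of (2.1) gives

$$d=Cy+(p-y).$$

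Here $y$ vanishes on $O$, and $p-y$ vanishes on $S$. Moreover, $|y|\le|p|$ and $|p-y|\le|p|$. Since $\|C\|\le2$,

$$\operatorname{dist}(d,W_\pi)\le3\|p_K\|\le P\max_{i\in K}|p_i|.$$

Now (ii) gives (6.9).

We cut $J$ from left to right. Let $t_0$ be its left end point. Given $t_j$, let $t_{j+1}$ be the supremum of those $t>t_j$ in $J$ for which $|R((t_j,t))|\le5\nu/6$.

For $t$ near $t_j$, the set $R((t_j,t))$ consists of components vanishing identically on that interval. By (6.9) there are at most $2\nu/3$ of them. Thus $t_{j+1}>t_j$, and $(t_j,t_{j+1})$ has the required property. Unless $t_{j+1}$ is the right end of $J$, continuity shows that $J_j=(t_j,t_{j+1}]$ satisfies $|R(J_j)|>5\nu/6$.

Consider any finite family of these disjoint intervals $J_j$. Let $J_*$ be a shortest one, of length $\eta$, and fix $\alpha\in J_*$. On each side of $\alpha$, at most $P/\delta+1$ other members come within distance $P\eta/\delta$ of $\alpha$.

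For any more distant member $J_j$, put $K=R(J_*)\cap R(J_j)$. Then $|K|>2\nu/3$. For $i\in K$, Lemma 5A gives $|z_i(\alpha)|\le P\eta/4$. At a zero $\theta_i\in J_j$ of $z_i$ we therefore have

$$|p_i(\alpha,\theta_i)|\le\delta/4.$$

On the other hand, at any point of $J_j$, some component of $p(\alpha,\cdot)$ in $K$ exceeds $\delta$ in absolute value by (6.9). So this curve has length more than $\delta/2$ over $J_j$. By Lemma 5C, there are at most $2P^2/\delta$ distant members on each side of $\alpha$.

The cutting therefore terminates. Counting $J_*$ and the last interval, the number of intervals is at most

$$4+2P/\delta+4P^2/\delta\le P^3/\delta=P^8\,2^{3B/\nu}.\qquad∎$$

**Theorem 2**

Let $C$ be symmetric positive definite with condition number at most $\kappa$. Let $1\le L\le n$, and let $d^1,\dots,d^L$ be independent and uniform in $[-2,-1]^n$.

With probability at least $1-2^{-n}$, the following holds: for every $c$, more than $L/2$ of the directions satisfy (4.2).

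*Proof:* Call $d$ *good for* $c$ if it forms a good pair with the label of every epoch of $c$. We first show that such a direction satisfies (4.2).

By (i) and (6.7), the interior $J$ of an epoch has $|R(J)|\le s$. Lemma 1B then gives at most $P^52^s$ linear pieces in all.

For the other bound, apply Lemma 7 successively with $\nu_j=(5/6)^js$, $j=0,1,\dots$, as long as $\nu_j>\sqrt B$. There are at most $1+4\log s$ rounds, and

$$\sum_j\frac{3B}{\nu_j}\le3\sqrt B\sum_{i\ge0}(5/6)^i=18\sqrt B.$$

Each final interval contains at most $2^{\sqrt B}$ linear pieces. The total is at most

$$P^5\,P^{8(1+4\log s)}\,2^{19\sqrt B},$$

which gives (4.2).

It remains to show that, with the stated probability, more than half of the directions are good for each $c$. For this we count the tuples $(a^1,\dots,a^L)$ of labels that can belong to one common $c$.

If $a^l$ is the label of $\theta_l$, the tuple is determined by the signs of

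$$z_i(c)-jP^{-3}\theta_l;\qquad1\le i\le n,\quad1\le l\le L,\quad j\text{ an integer},\ |j|\le P^4.$$

These are $Q=nL(2P^4+1)$ linear forms in the $n+L\le2n$ variables $z_i(c),\theta_l$. By the standard count of faces in a hyperplane arrangement [2], $Q$ linear forms in $t$ variables have at most

$$\sum_{j\le t}2^j\binom Qj\le(2Q+1)^t$$

sign vectors. Since $2Q+1\le P^5$, there are at most $P^{10n}$ tuples. This set of tuples does not depend on the directions.

Suppose first that $B=s(2+\log P)$. For a fixed tuple, the pairs $(a^l,d^l)$ fail to be good independently, each with probability at most $2P^{-s}$ by Lemma 6. Since $sL\ge24n$ and $P\ge8$, the probability that some tuple has at least $L/2$ failures is at most

$$P^{10n}\,2^L\,(2P^{-s})^{L/2}\le P^{10n+n/2-12n}\le8^{-n}. \tag{6.10}$$

If at least $L/2$ directions were not good for some $c$, the labels witnessing this, completed by arbitrary labels of $c$, would form such a tuple. This settles the first case.

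Suppose now that $B=4n$. Apply (6.10) to failures of (i) alone. By Lemma 6C, the probability that any $d^l$ is close to any pattern is at most $n4^{-n}$. Outside this event, (ii) always holds. Finally, $8^{-n}+n4^{-n}\le2^{-n}$. ∎

**Theorem 3**

The bounds (2.4.1)–(2.4.4) hold for $1\le L\le n$. In particular, as $n\to\infty$:

a) If $\kappa_0\le\kappa\le2^{\sqrt n/\log n}$, then $V(n,\kappa,1)=2^{\Theta(\sqrt n)}$.

b) If $\kappa_0\le\kappa\le n^{O(1)}$, then

$$2^{\Omega(\sqrt{n/L})}\le V(n,\kappa,L)\le2^{O(\sqrt{(n/L)\log n}+\log^2n)}.$$

c) In the range of b), $V$ is polynomially bounded for $L=\lceil n/\log n\rceil$. It is polynomially bounded only if $L=\Omega(n/\log^2n)$.

d) $V(n,2^{17n},1)\ge2^{\lfloor n/4\rfloor}-1$.

*Proof:* Theorem 1 gives (2.4.1) and (2.4.2), the case $k=0$ being trivial. In (4.1) we have

$$\log P=O(\ell),\qquad s\le25n/L,\qquad B=O(n\min\{1,\ell/L\}).$$

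Hence Theorem 2 gives (2.4.3) and (2.4.4).

Statements a)–d) follow by substitution. For the lower bound in b) when $n/L$ is bounded, we also use $V\ge n$, which follows by taking $C=I$ and a generic positive $c$. ∎

**Remark 6.2**

Three matters are not settled here. The lower bound (2.4.1) is not proved for $1<\kappa<\kappa_0$. For growing $L$, the exponents in Theorem 3b differ by logarithmic factors. Finally, no upper bound is claimed for singular $C$, or for general constraints combined with non-negativity restrictions.
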